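# SEARCH ALONG A NEWTONIAN FIELD: THE WORST-CASE TIME OF LEAVING THE NONPERSPECTIVE DOMAIN

Claude

*Autonomous unpublished manuscript*

*Random searches are considered whose steps have length at most α and whose mean direction follows a fixed Newtonian field. The density generating the field lies between 1 and κ > 1 in the unit ball of $R^n$. It is shown that, for $n\ge3$ and small α, the best such search needs of order $\alpha^{-1}\sqrt{\ln(1/\alpha)}$ steps on average to leave the ball, for the worst density and starting point. For $\kappa\ge2$ the coefficient is of order $\sqrt\kappa$. In the plane the exponent of the logarithm is less than 1/2: it lies between $c_0k^2$ and $k^2/(1+k^2)$, where $k=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $c_0>0$ is an absolute constant.*

## 1. INTRODUCTION

In the nonlocal methods of Kaplinskii and Propoi [1], the objective function generates a Newtonian field that expels the search point from the region of poor values, called the nonperspective domain. Kaplinskii, Pesin, and Propoi [2] considered searches with unit direction vectors and a density bounded above and below. They stated conditions for leaving this domain in finite time, without an estimate of the time.

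Estimates are known near a single nondegenerate saddle. A gradient flow with small noise needs a time logarithmic in the noise level [3]. Normalizing the gradient accelerates the escape [4], and Murray, Swenson, and Kar [5] proved that the normalized flow passes the saddle in bounded time, however close to the stable manifold it starts. Other bounds on path length use convexity or the Polyak–Łojasiewicz inequality [6]. Every equilibrium of a Newtonian field is unstable in the charged domain, so one might expect $O(1/\alpha)$ steps of length α to suffice.

In this work we show that they do not, even when the density is arbitrarily close to a constant. We find the exact worst-case order for $n\ge3$ and prove that the order for a disc in the plane is smaller.

The lower bound builds on Whitney's function that is nonconstant on a critical arc [7] and on snowflake embeddings of an interval [8]. Related constructions appear in optimization in [9, 10]. Here the function must also have an almost constant Laplacian, and the curve must retain every admissible random search. The planar upper bound comes from an explicit estimate of the set where the field is small. For the related free boundaries of obstacle problems, porosity gives a dimension less than $n$ [11], and flatness and spiral examples are studied in [12].

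## 2. STATEMENT OF THE PROBLEM

For the problem $f(x)\to\min$, $x\in R^n$, $n\ge2$, the nonperspective domain in [2] is the open set $D$ on which $\varepsilon<\hat f<K$, where $\hat f=f-\mathrm{const}$. It carries the density $\rho=\hat fp_U$, where $p_U$ is a probability density. Suppose that $0<p\le p_U\le P$ on $D$, and put $\kappa=KP/(\varepsilon p)$. We take $D$ inside the open unit ball $B$ and normalize ρ so that

$$1\le\rho\le\kappa\ \text{ on } D,\qquad \rho=0\ \text{ outside } D.\tag{1}$$

Let φ be the Newtonian potential of ρ, with the sign for which $\Delta\varphi=\rho$. Its field is

$$g(x)=\nabla\varphi(x)=\frac1{\omega_n}\int_D\frac{x-y}{\|x-y\|^n}\,\rho(y)\,dy,$$

where $\omega_n$ is the area of the unit sphere. We use the standard bounds

$$\|g\|\le\kappa,\qquad \|g(x)-g(y)\|\le C(n,\beta)\,\kappa\|x-y\|^\beta\quad(0<\beta<1).\tag{2}$$

In particular, the oscillation of φ on $B$ is at most $2\kappa$.

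A *Newtonian search* is a process adapted to a filtration $(\mathcal F_N)$ such that

$$X^{N+1}=X^N+\alpha_NY^{N+1},\qquad \|Y^{N+1}\|=1,\qquad E[Y^{N+1}\mid\mathcal F_N]=\lambda_N\,g(X^N).\tag{3}$$

Here $\alpha_N>0$ and $\lambda_N\ge0$ are $\mathcal F_N$-measurable. In [2, Section 2] the gain $\lambda_N$ is inversely proportional to the probability density of $X^N$. We allow any gain, any noise, any dependence on the past, and full knowledge of ρ.

The problem is to estimate $\tau=\min\{N: X^N\notin D\}$ when all $\alpha_N\le\alpha$. We write

$$S_N=\sum_{j<N}\alpha_j,\qquad \Lambda=\ln\frac1\alpha,\qquad k=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

## 3. BOUNDS FOR THE TIME OF LEAVING THE DOMAIN

**THEOREM 1.** Let:

1) $D=B$ and $\kappa>1$;

2) $\theta=1/2$ if $n\ge3$, and $\theta=c_0k^2$ if $n=2$, where $c_0>0$ is a suitable absolute constant;

3) α be sufficiently small in terms of $n$ and κ.

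Then there are a density (1), infinitely differentiable in $B$, and a point $x^0\in B$ such that every Newtonian search with $X^0=x^0$ and all $\alpha_N\le\alpha$ satisfies

$$\Pr\{X^N\in B\text{ for all }N\text{ with }S_N\le c(\kappa\Lambda)^\theta\}\ge1-\alpha^{1/3}.\tag{4}$$

The constant $c>0$ depends only on $n$ and $\min(\kappa,2)$.

For the opposite bound, fix a smooth probability density $\phi$ supported in $B$, write $\phi_t(x)=t^{-n}\phi(x/t)$, and put

$$m=2\,\|g\|*\phi_{\alpha^{1/4}}+2/\Lambda.$$

For small α we have $m\ge2\|g\|$, by (2).

**THEOREM 2.** Let:

1) $D\subset B$ be open and ρ be any measurable density satisfying (1);

2) $\alpha_N=\alpha$, with α sufficiently small in terms of $n$ and κ;

3) the search be the Markov process in which, given $X^N=x$, the vector $Y^{N+1}$ has density

$$1+\langle g(x),y\rangle/m(x)\tag{5}$$

with respect to the uniform probability measure σ on the unit sphere.

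Then (3) holds with $\lambda_N=1/(n\,m(X^N))$, and from every starting point

$$E\tau\le C(n)\,\alpha^{-1}\sqrt{\kappa\Lambda}.\tag{6}$$

If $n=2$, $D=B$, and $\theta>k^2/(1+k^2)$, then, for α small in terms of κ and θ,

$$E\tau\le C(\kappa,\theta)\,\alpha^{-1}\Lambda^\theta.\tag{7}$$

Inequality (7) rests on the following property of planar fields.

**THEOREM 3.** Let $n=2$, $D=B$, $\kappa>1$, and let ρ satisfy (1). Then

$$\int_B\|g\|^{-\eta}\,dx\le C(\kappa,\eta)\qquad\text{for }0<\eta<1-k^2,\tag{8}$$

and the zeros of $g$ in $B$ form a set of Hausdorff dimension at most $1+k^2$. For some measurable density (1), this dimension is at least $1+c_0k^2$.

The same construction describes the lines of force. For a density smooth in $D=B$, let $L(x)$ be the length of the trajectory of $\dot x=g(x)$ from $x$ up to its first exit from $B$ (the whole forward length if there is no exit).

**COROLLARY.** For $n\ge3$, $\kappa>1$, and $t\ge t_0(n,\kappa)$,

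$$e^{-Ct^2/\kappa}\le\sup_\rho\frac{\mathrm{vol}\{x\in B:L(x)>t\}}{\mathrm{vol}\,B}\le e^{-t^2/(2\kappa)}.$$

The supremum is over smooth densities (1), and $C$ depends only on $n$ and $\min(\kappa,2)$.

All proofs are in the Appendix.

## 4. DISCUSSION

By (4), $E\tau\ge c(\kappa\Lambda)^\theta/(2\alpha)$. Thus, for $n\ge3$, the rule (5) has the optimal order in α. For $\kappa\ge2$ it also has the optimal order in κ. Memory, adaptive steps, and other gains can improve only the constant. The density in Theorem 1 depends on α, but not on the search.

The square root has a simple explanation. Since $\operatorname{div}g\ge1$, the flow expands volume and removes a slightly randomized point in flow time $T=O(\Lambda)$. The length covered satisfies $L^2\le T\int\|g\|^2dt\le2\kappa T$. For this to be nearly an equality, the point must move slowly along a curve that looks two-dimensional. Theorem 3 leaves no room for such a curve in the plane. Its bound has the same form as Smirnov's bound for quasicircles [13], although the proof uses no quasiconformal maps.

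Our results concern the fixed potential of [2, Section 2]. Theorem 1 of [2] instead uses a density in a ball that moves with the search point, and it does not hold without further assumptions. To see this, take $\hat f=2+\|x\|^2$ in $B$ and $\hat f=0$ outside, with $\varepsilon=1$ and $K=4$. Let $p_{U^N}$ be uniform on $B(X^N,1/2)$, and put

$$X^0=0,\qquad\alpha_N=\frac1{40(N+1)},\qquad Y^{N+1}=-X^N/\|X^N\|,$$

with a uniform direction at the origin. The hypotheses of that theorem hold, with its conditions (5) and (7) read as restrictions on the supports of the distributions. Moreover, the field of $\hat fp_{U^N}$ at $X^N$ is a negative multiple of $X^N$, so the search follows that field. Nevertheless $\|X^N\|\le1/40$ for all $N$. Theorem 2 gives a valid exit statement for a fixed potential.

## 5. CONCLUSION

For searches (3) in a fixed field satisfying (1), with $\kappa>1$ and small steps, the worst-case exit time has exact order $\alpha^{-1}\sqrt{\ln(1/\alpha)}$ when $n\ge3$. For the disc, the exponent of the logarithm is determined up to an absolute factor and is of order $(\kappa-1)^2$ as $\kappa\to1$. Its exact value remains open.

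## APPENDIX

We write $F_h$ for the open $h$-neighborhood of a set $F$, and $\asymp$ for equality up to bounded factors. Second derivatives of $C^{1,1}$ functions are understood almost everywhere. We use the Whitney decomposition with its partition of unity, and the following two facts.

**Theorem [14, Chapter VI, Theorems 2 and 4].** Let $F\subset R^n$ be closed and $d_F=\operatorname{dist}(\cdot,F)$.

(a) There is a smooth function $\tilde d$ outside $F$ with $d_F\le\tilde d\le Cd_F$ and $\|D^j\tilde d\|\le Cd_F^{1-j}$ for $j=1,2$.

(b) Suppose that a function $w$ and a vector function $W$ on $F$ are bounded by $M$, and that
$$\|W(x)-W(y)\|\le M\|x-y\|,\qquad |w(x)-w(y)-\langle W(y),x-y\rangle|\le M\|x-y\|^2.$$
Then $w$ has an extension to $R^n$ of $C^{1,1}$ norm at most $CM$, with $\nabla w=W$ on $F$.

In both statements $C=C(n)$.

### Auxiliary constructions

**LEMMA 1.** Let $F$ be compact, $u\in C^{1,1}_{\rm loc}(R^n)$, and $U\in C^{1,1}(F_h)$. Suppose that $U-u$ and its gradient vanish on $F$, and that $\|D^2(U-u)\|\le M$ on $F_h$. For each $\varepsilon_0>0$ there are $\vartheta=\vartheta(n,M/\varepsilon_0)>0$ and $\tilde u\in C^{1,1}_{\rm loc}(R^n)$ such that $\tilde u=U$ on $F_{\vartheta h}$, $\tilde u=u$ outside $F_h$, and on $F_h$ the value of $\Delta\tilde u$ is within $\varepsilon_0$ of a convex combination of $\Delta u$ and $\Delta U$.

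*Proof.* Take a smooth function $\chi_0:R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $T\ge1$ put $\chi=\chi_0(T^{-1}\ln(h/\tilde d))$, with $\chi=1$ on $F$. Then $\|D^j\chi\|\le CT^{-1}d_F^{-j}$ for $j=1,2$. Also $|U-u|\le Md_F^2$ and $\|\nabla(U-u)\|\le Md_F$. Hence $\tilde u=u+\chi(U-u)$ satisfies
$$\Delta\tilde u=(1-\chi)\Delta u+\chi\Delta U+O(M/T).$$
Choose $T$ large and $\vartheta=e^{-2T}/C$. ∎

Call a closed, connected, unbounded set $\Gamma\subset R^2$ *δ-flat* if, for all $z\in\Gamma$ and $t>0$, the set $\Gamma\cap B(z,t)$ lies within $\delta t$ of a line.

**LEMMA 2.** If Γ is δ-flat, $\delta\le1$, and Γ has zero area, then there is a function ψ with Lipschitz gradient such that ψ and $\nabla\psi$ vanish on Γ, $\|D^2\psi\|\le C$, and $|\Delta\psi-1|\le C\delta$. The constant $C$ is absolute.

*Proof.* Take the Whitney squares $Q$ of $R^2\setminus\Gamma$, with diameters $t_Q$ and partition of unity $\chi_Q$. The supports have bounded overlap, $d_\Gamma\asymp t_Q$ on $\operatorname{supp}\chi_Q$, and $\|D^j\chi_Q\|\le Ct_Q^{-j}$.

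Let $z_Q\in\Gamma$ be a point nearest to $Q$. Let $L_Q$ be an approximating line for the disc $B(z_Q,C_1t_Q)$, where $C_1$ is a large absolute constant. Put
$$\psi_Q=\tfrac12\operatorname{dist}(\cdot,L_Q)^2,\qquad\psi=\sum_Q\chi_Q\psi_Q.$$

Suppose that the supports of $\chi_Q$ and $\chi_{Q'}$ meet. Both discs then contain $z_Q$ and a point of Γ at distance $t_Q$ from $z_Q$; such a point exists by connectedness. Both lines pass within $C\delta t_Q$ of these two points. Therefore
$$\|D^j(\psi_{Q'}-\psi_Q)\|\le C\delta t_Q^{2-j}\quad\text{on }\operatorname{supp}\chi_Q,\qquad j=0,1,2.$$
Since $\psi-\psi_Q=\sum_{Q'}\chi_{Q'}(\psi_{Q'}-\psi_Q)$, we get $\|D^2\psi-D^2\psi_Q\|\le C\delta$ on $Q$, while $\Delta\psi_Q=1$. Finally, $|\psi|\le Cd_\Gamma^2$ and $\|\nabla\psi\|\le Cd_\Gamma$, so the extension by zero to Γ has a Lipschitz gradient. ∎

**LEMMA 3.** Let $0<\varepsilon_0\le1/10$. There is $\nu\in(1,2]$, with $\nu=2$ for $n\ge3$ and $1-1/\nu\ge c_1\varepsilon_0^2$ for $n=2$, for which the following holds. For each $R$ in an increasing geometric progression, there are a function ψ on $R^n$ with Lipschitz gradient and a smooth unit-speed curve $\gamma:[-2\ell,2\ell]\to B(0,CR)$ such that $\gamma(0)=0$, $\ell\asymp R^\nu$, and

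$$\psi=0\text{ and }\nabla\psi=0\text{ on }\gamma,\qquad\|D^2\psi\|\le C,\qquad|\Delta\psi-1|\le\varepsilon_0,\tag{A.1}$$

$$\|\gamma''\|+\|\gamma'''\|\le C,\qquad\|\gamma(s)-\gamma(t)\|\ge c\min(|s-t|,|s-t|^{1/2}).\tag{A.2}$$

Here $c_1>0$ is absolute. The progression and the other constants depend only on $n$ and $\varepsilon_0$.

*Proof.* **The planar curve.** For a small angle δ put $q=2+2\cos\delta$ and $\nu_0=\ln4/\ln q$. Fix an integer $I\ge1$. Regard the line $P_I(a)=((q/4)^Ia,0)$, $a\in R$, as a polygon with vertices at $a\in4^I\mathbb Z$.

Obtain $P_{i-1}$ from $P_i$ by the Koch substitution: replace each edge by four equal edges at angles $0,\delta,-\delta,0$ to it, each traversed in a quarter of the parameter interval. Then $P_i$ has edges of length $q^i$ over intervals of length $4^i$. Its turning angles are at most $2\delta$, and $\|P_{i-1}-P_i\|\le\delta q^i/3$.

Let Γ be the convolution of $P_0$ with a fixed even mollifier supported in $[-1/100,1/100]$. Then $\|\Gamma'\|\asymp1$, the next two derivatives are $O(\delta)$, and $\|\Gamma-P_i\|\le\delta q^i$ for $0\le i\le I$.

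Define $\mu(t)$ to be $t$ on $[0,1]$, $t^{1/\nu_0}$ on $[1,4^I]$, and $(q/4)^It$ for $t\ge4^I$. With absolute constants,
$$\|\Gamma(a)-\Gamma(a')\|\asymp\mu(|a-a'|),\tag{A.3}$$
and the arc between these points lies within $C\delta\mu(|a-a'|)$ of a line. Indeed, if $4^i\le|a-a'|\le4^{i+1}$ with $0\le i<I$, compare Γ with $P_i$. The corresponding arc of $P_i$ meets at most five edges, whose directions differ by at most $8\delta$. For $|a-a'|\ge4^I$ compare with $P_I$, and for $|a-a'|\le1$ use the derivative bounds.

Since $\mu(2t)\le2\mu(t)$, it follows that Γ is $C\delta$-flat. If $\delta\le c_2\varepsilon_0$, with $c_2$ a small absolute constant, Lemma 2 gives a function ψ satisfying (A.1) along Γ.

For $n=2$ take $\delta=c_2\varepsilon_0$, $\nu=\nu_0$, $R=q^I$, and the arc $\Gamma([0,4^I])$. Parametrize it by length and translate its midpoint to the origin. Then (A.3) gives (A.2), and
$$1-1/\nu_0=-\ln\cos^2(\delta/2)/\ln4\ge\delta^2/6.$$

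**The curve for $n\ge3$.** We draw it on the cylinder $\Gamma\times R$. Choose an integer $j\ge8$ so large that the angle defined by $\cos^{2j}(\delta/2)=1/256$ is at most $c_2\varepsilon_0$. For an integer $J\ge1$ put
$$M_1=4^j,\qquad M_2=q^j=M_1/256,\qquad I=jJ,\qquad R=M_2^J.$$

We construct simple paths $\Pi_i:[0,R^2]\to R^2$ along the edges of the lattices $M_1^i\mathbb Z\times M_2^i\mathbb Z$, for $i=J,\dots,0$. Each edge of $\Pi_i$ is traversed in time $M_2^{2i}$. The path $\Pi_J$ is one horizontal edge.

To pass from $\Pi_i$ to $\Pi_{i-1}$, use coordinates in which the $i$th lattice is $\mathbb Z^2$. Attach the box $[3/8,5/8]\times[0,1/8]$ to the edge $[0,1]\times\{0\}$, and the box $[0,1/8]\times[3/8,5/8]$ to the edge $\{0\}\times[0,1]$. Attach translates to all other edges. These boxes are disjoint, and each meets only its own edge.

Subdivide each edge of $\Pi_i$ in the finer lattice. Every second small edge at the base of its box may be replaced by the other three sides of a lattice rectangle inside the box. The path stays simple. By choosing the heights of the rectangles, we can add any even number of small edges up to
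$$2(M_1/8)(M_2/8)=8M_2^2.$$
Add $M_2^2-M_1$ to a horizontal edge and $M_2^2-M_2$ to a vertical one. Each edge is thus replaced by exactly $M_2^2$ small edges, which defines $\Pi_{i-1}$.

Mollify $\Pi_0$ as above, and restrict the result $\Pi(t)=(a(t),b(t))$ to $[1,R^2-1]$. In the coordinates of the $i$th lattice, the part of Π belonging to an edge of $\Pi_i$ is at maximum-norm distance at most
$$\tfrac18(1+M_2^{-1}+M_2^{-2}+\cdots)+\tfrac1{100}<\tfrac14$$
from that edge. Put $\gamma(t)=(\Gamma(a(t)),b(t),0,\dots,0)$.

Suppose that $2M_2^{2i}<|s-t|\le2M_2^{2i+2}$, $i\ge0$. Then $s$ and $t$ belong to nonconsecutive edges of the simple path $\Pi_i$, and these edges are at lattice distance at least one. Hence
$$|a(s)-a(t)|\ge M_1^i/2\quad\text{or}\quad|b(s)-b(t)|\ge M_2^i/2.$$
Since $\mu(M_1^i)=M_2^i$, (A.3) gives $\|\gamma(s)-\gamma(t)\|\ge c|s-t|^{1/2}$.

On an interval of length at most $1/2$, the vector $\Pi'$ is a convex combination of two fixed unit vectors that are equal or orthogonal. For $1/2\le|s-t|\le2$ we have $\|\Pi_0(s)-\Pi_0(t)\|\ge1/3$, and mollification changes this distance by at most $1/50$. Therefore $\|\gamma(s)-\gamma(t)\|\ge c|s-t|$ for $|s-t|\le2$.

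The speed of γ is comparable to one and its next two derivatives are bounded. Its length is comparable to $R^2$, and its diameter is $O(R)$ by (A.3). Regard ψ as a function of the first two coordinates, pass to arc length, and translate the midpoint to the origin. ∎

### Proof of Theorem 1

Put $\varepsilon_0=(\min(\kappa,2)-1)/10\ge k/10$ and $\bar\kappa=(1+\kappa)/2$. Take γ and ψ from Lemma 3, with $R$ large. Unless otherwise stated, constants depend only on $n$ and $\varepsilon_0$. We work in a ball of radius $R_1\asymp R$ and rescale at the end.

**Making γ a line of force.** Prescribe $w(\gamma(s))=s$ and $W(\gamma(s))=\gamma'(s)$. By (A.2),
$$\|\gamma'(s)-\gamma'(t)\|\le C\min(|s-t|,1)\le C\|\gamma(s)-\gamma(t)\|,$$
$$|s-t-\langle\gamma'(t),\gamma(s)-\gamma(t)\rangle|\le C\min(|s-t|^2,|s-t|)\le C\|\gamma(s)-\gamma(t)\|^2.$$
Apply the extension theorem to $R^{-2}w(Rx)$, multiply by a fixed cutoff, and scale back. We obtain an extension $w$ supported in $B(0,CR)$, with $\nabla w=\gamma'$ on γ and $\|D^2w\|\le C$.

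Apply Lemma 1 with $F=\{0\}$ and error $\varepsilon_0/2$. For some $R_1\asymp R$, it gives a function $\tilde\psi$ equal to ψ on $B(0,2CR)$ and to $\|x\|^2/(2n)$ outside $B(0,R_1/2)$, with $|\Delta\tilde\psi-1|\le3\varepsilon_0/2$. Choose a constant $v_0>0$ such that $v_0|\Delta w|\le\varepsilon_0/2$, and put
$$u=\bar\kappa(\tilde\psi+v_0w),\qquad v=\bar\kappa v_0\asymp\kappa.$$
Then $u=vs$ and $\nabla u=v\gamma'(s)$ at $\gamma(s)$. Since $(\kappa+3)\varepsilon_0\le(\kappa-1)/2$,
$$1+2\varepsilon_0\le\Delta u\le\kappa-2\varepsilon_0.$$

**Weakening the repulsion from γ.** Let $F=\gamma([-\ell,\ell])$. If $h_1$ is a small constant, each $x\in F_{h_1}$ has a unique nearest point $\gamma(s(x))$ on the curve. Indeed, by (A.2) the parameters of two nearest points differ by $O(h_1)$, and the squared distance to $x$ is strictly convex between them.

Write $z=x-\gamma(s(x))$ and $\xi=1-\langle z,\gamma''\rangle$. We may assume $1/2\le\xi\le2$. Differentiating $\langle z,\gamma'\rangle=0$ gives
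$$\nabla s=\frac{\gamma'}\xi,\qquad\Delta s=\frac{\langle z,\gamma'''\rangle}{\xi^3},\qquad\nabla\frac{\|z\|^2}2=z,\qquad\Delta\frac{\|z\|^2}2=n-\frac1\xi.$$
The Hessians of $s$ and $\|z\|^2$ are bounded. Put
$$U=vs+\tfrac12a\|z\|^2,\qquad a=\frac{1+5\varepsilon_0}{n-1}\le\frac32.$$
After decreasing $h_1$ in terms of $n$ and κ, we have $1+4\varepsilon_0\le\Delta U\le1+6\varepsilon_0$ on $F_{h_1}$.

The functions $U$ and $u$ agree to first order on $F$. Lemma 1 gives a function $\tilde u$ with $1+\varepsilon_0\le\Delta\tilde u\le\kappa-\varepsilon_0$, equal to $u$ outside $F_{h_1}$ and to $U$ on $F_{4h}$. Here $h=h(n,\kappa)>0$ does not depend on $R$.

Take a smooth cutoff ζ supported in $F_{3h}$ and equal to one on $F_{2h}$. For small $t$, the function
$$\varphi=\tilde u*\phi_t+\zeta(\tilde u-\tilde u*\phi_t)$$
is smooth, equals $U$ on $F_{2h}$, and satisfies $1\le\Delta\varphi\le\kappa$. Here we take $\phi$ even.

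Up to a constant, $\varphi-\bar\kappa\|x\|^2/(2n)$ has compact support in $B(0,R_1)$, so it is the potential of its own Laplacian. The constant density $\bar\kappa$ on that ball has field $\bar\kappa x/n$ inside it. Consequently $\nabla\varphi$ is, in $B(0,R_1)$, the Newtonian field of the density $\Delta\varphi$ restricted to that ball. On $F_{2h}$ this field satisfies
$$g=v\nabla s+az,\qquad\|g\|\ge v/2,\qquad\langle g,z\rangle=a\|z\|^2.\tag{A.4}$$

We take $\rho(x)=(\Delta\varphi)(R_1x)$ on $B$ and $x^0=0$.

**Retaining the search.** Dilate a Newtonian search for ρ by the factor $R_1$, keeping the notation $X^N,\alpha_N,S_N$. The result satisfies (3) for the field just constructed, with steps at most $\alpha R_1$. Our choice of $R$ will ensure $\alpha R_1<h$.

Let $T$ be the first $N$ for which $\|z(X^N)\|\ge h$ or $S_N>\ell/4$. Since $\|\nabla s\|\le2$, induction shows that for $N<T$ we have $|s(X^N)|\le2S_N\le\ell/2$ and the next step lies in $F_{2h}$. Since $\|Y^{N+1}\|=1$, (A.4) forces $\lambda_N\le2/v$.

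The distance from $X^{N+1}$ to the curve is at most $\|z(X^N)+\alpha_NY^{N+1}\|$. Hence, for $N<T$,
$$E[\|z(X^{N+1})\|^2\mid\mathcal F_N]\le(1+6\alpha_N/v)\|z(X^N)\|^2+\alpha_N^2.$$
For $Z_N=e^{-6S_N/v}\|z(X^N)\|^2$ this yields
$$EZ_{\min(N,T)}\le E\sum_{j<T}\alpha_j^2\le\alpha R_1\ell.$$
If $T<\infty$ and $S_T\le\ell/4$, then $Z_T\ge h^2e^{-2\ell/v}$. This event therefore has probability at most
$$h^{-2}\alpha R_1\ell\,e^{2\ell/v}.\tag{A.5}$$
Outside it, every $X^N$ with $S_N\le\ell/4$ lies in $F_h\subset B(0,R_1)$.

Choose the largest $R$ in the progression for which $2\ell/v\le\Lambda/2$. Then $\ell\asymp\kappa\Lambda$ and $R_1\asymp(\kappa\Lambda)^{1/\nu}$. For small α we have $\alpha R_1<h$, and (A.5) is at most $\alpha^{1/3}$. In the original scale, the threshold for $S_N$ is
$$\ell/(4R_1)\asymp(\kappa\Lambda)^{1-1/\nu}.$$
This proves (4), with $c_0=c_1/100$. ∎

### Proof of Theorem 3

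For $\|x\|=1$ and $y\in B$ we have $\langle x-y,x\rangle\ge\|x-y\|^2/2$. Thus $\langle g(x),x\rangle\ge1/4$ on the unit circle. By (2), there is a cutoff $\zeta\in C_0^\infty(B)$, depending only on κ, such that $0\le\zeta\le1$ and $\|g\|\ge1/8$ at all points of $B$ where $\zeta\ne1$. It suffices to bound $\int\zeta\|g\|^{-\eta}$.

The Hessian $H=D^2\varphi$ satisfies $\|H\|_{L^2}\le C\kappa$ by Plancherel's theorem. Mollification at a small scale preserves this bound, the bound $\|g\|\le\kappa$, and the inequalities $1\le\rho\le\kappa$ on $\operatorname{supp}\zeta$. By Fatou's lemma we may therefore assume that φ is smooth.

For $t>0$ and $y\in R^2$ put
$$w(y)=(\|y\|^2+t^2)^{-\eta/2},\qquad Z(y)=y\int_0^1w(ry)\,r\,dr.$$
Then $\operatorname{div}Z=w$ and $\|Z(y)\|\le\|y\|^{1-\eta}$.

Let $\lambda>0$ be the larger eigenvalue of $H$, so that $\det H=\lambda(\rho-\lambda)$. The adjugate $\rho\,\mathrm{Id}-H$ of $H$ is symmetric and has divergence-free rows. Therefore
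$$\operatorname{div}[(\rho\,\mathrm{Id}-H)Z(g)]=w(g)\,\lambda(\rho-\lambda).$$
Also,
$$\operatorname{div}[w(g)g]=w(g)\Big(\rho-\eta\frac{\langle Hg,g\rangle}{\|g\|^2+t^2}\Big)\ge w(g)(\rho-\eta\lambda).$$

Set $b=4/(1+\sqrt\kappa)^2$ and $\Psi=w(g)g-b(\rho\,\mathrm{Id}-H)Z(g)$. Then
$$\operatorname{div}\Psi\ge w(g)\,[b\lambda^2-(\eta+b\rho)\lambda+\rho]\ge w(g)\,\frac{4b\rho-(\eta+b\rho)^2}{4b}.$$
The choice of $b$ gives $|1-\sqrt{b\rho}|\le k$, and so
$$2\sqrt{b\rho}-b\rho-\eta\ge1-k^2-\eta>0.$$
Thus $\operatorname{div}\Psi\ge c(\kappa,\eta)\,w(g)$ on $\operatorname{supp}\zeta$. Since $\|\Psi\|\le C(\kappa)(1+\|H\|)$,
$$c(\kappa,\eta)\int\zeta\,w(g)\,dx\le-\int\langle\nabla\zeta,\Psi\rangle\,dx\le C(\kappa).$$
Letting $t\to0$ proves (8).

Next let $0<\eta<\eta'<1-k^2$ and $0<r\le1$. Put $t=r^{1+\eta'-\eta}$ and $K_r=\{x\in B:\|g(x)\|\le r\}$. By (2), $\|g\|\le Cr$ on every disc of radius $t$ centered in $K_r$. By (8), the set $\{x\in B:\|g\|\le Cr\}$ has area $O(r^{\eta'})$.

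Take a maximal $t$-separated subset of $K_r$. The discs of radius $t/2$ about its points are disjoint, and each has a fixed fraction of its area in $B$. Hence
$$K_r\text{ is covered by at most }Cr^{\eta'}t^{-2}\text{ discs of radius }t\text{ on which }\|g\|\le Cr.\tag{A.6}$$
The zero set thus has dimension at most $2-\eta'/(1+\eta'-\eta)$. Letting η and η′ tend to $1-k^2$ gives the bound $1+k^2$.

For the example, take $\varepsilon_0$ as in the proof of Theorem 1 and the planar curves Γ of Lemma 3. As $I\to\infty$, the curves $q^{-I}\Gamma(4^Ia)$ converge uniformly to a Koch curve through the origin. Estimate (A.3) and the accompanying estimate for arcs pass to the limit. The limit is therefore $C\delta$-flat, and each of its arcs has dimension $\nu_0\ge1+c_0k^2$.

Apply Lemma 2 to this curve. Use Lemma 1 with $F=\{0\}$ and $h=1/2$ to join the resulting function to $\|x\|^2/4$, and multiply by $\bar\kappa$. As before, the gradient is in $B$ the field of a density (1). It vanishes on an arc of the Koch curve. ∎

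### Proof of Theorem 2

The formula for $\lambda_N$ follows from $\int yy^{\mathsf T}d\sigma=\mathrm{Id}/n$. Both bounds follow from the next lemma.

**LEMMA 4.** Under conditions 1)–3) of Theorem 2, let $1/\Lambda\le r\le1$ and $0\le A\le\Lambda$. Let $\Phi:R\to R$ have a nonnegative derivative whose supremum and Lipschitz constant are at most $\Lambda^5$. Suppose that $V=\Phi(\varphi)$ has oscillation at most $A$ on $D$, and that $\Phi'(\varphi)\|g\|\ge1$ at all points of $D$ where $\|g\|\ge r$. Then
$$E\tau\le C(n)(A+r\Lambda)/\alpha.$$

*Proof.* Put $N=\lceil C_1(A+r\Lambda)/\alpha\rceil$, with $C_1=C_1(n)$ large. For small α we have $N\le\Lambda^2/\alpha$. We prove that $\Pr\{\tau>N\}\le1/2$ from every starting point. The Markov property then gives $E\tau\le2N$. All terms $o(1)$ below are uniform for fixed $n$ and κ.

By (2), for small α,
$$2\|g\|+1/\Lambda\le m\le2\|g\|+3/\Lambda,\qquad\|D^2m\|\le C\kappa\alpha^{-1/2}.$$
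Thus the mean of $m$ over the sphere of radius α about $x$ is at most $(1+\alpha^{4/3})m(x)$.

Let $\bar\rho(x)$ be the mean of ρ over $B(x,\alpha)$. Call $x\in D$ *marginal* if $\bar\rho(x)<1/3$. Call any other point of $D$ *slow* if $\|g(x)\|<r$ and *fast* otherwise.

**Marginal points.** At such a point, at least two thirds of $B(x,\alpha)$ lies outside $D$. The density (5) is at least $1/2$. The sum of two independent uniform unit vectors has density $c_n\|y\|^{-1}(4-\|y\|^2)^{(n-3)/2}$ for $\|y\|<2$, which is bounded below on $B$. Hence the search exits within two steps with probability at least $c(n)>0$. By the strong Markov property, the probability of more than Λ marginal visits before τ is $o(1)$.

**Slow points.** Let the chain run on all of $R^n$. One step transforms a density $h$ into
$$\mathcal Ph(x)=\int h(x-\alpha y)\Big(1+\frac{\langle g(x-\alpha y),y\rangle}{m(x-\alpha y)}\Big)\,d\sigma(y).$$
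Put $b(x)=\alpha\bar\rho(x)/(n\,m(x))\ge0$. Gauss's theorem gives
$$\mathcal Pm(x)=\int m(x-\alpha y)\,d\sigma(y)-\frac\alpha n\bar\rho(x)\le m(x)\exp(\alpha^{4/3}-b(x)).\tag{A.7}$$

The Fourier transform of σ is $O(\|y\|^{-(n-1)/2})$, so its fifth power is integrable. Since (5) is at most $3/2$, the point $X^5$ has a density $h_5\le C\alpha^{-n}\le C\alpha^{-n}\Lambda m$.

Let $W_j=\sum_{i=6}^jb(X^i)$. The measures $E[e^{W_j};X^j\in dx]$ have densities $h_j$ satisfying $h_{j+1}=e^b\,\mathcal Ph_j$. By (A.7) and induction,
$$h_N\le C\alpha^{-n}\Lambda e^{N\alpha^{4/3}}m.$$
Consequently $E[e^{W_N};X^N\in B]\le\alpha^{-n-1}$ for small α, and
$$\Pr\{\tau>N,\ W_N>(n+2)\Lambda\}\le\alpha.$$
At a slow point $m\le5r$, so $b\ge\alpha/(15nr)$. Hence on $\{\tau>N\}$, apart from an event of probability at most α, there are at most $6+15n(n+2)r\Lambda/\alpha$ slow visits before time $N$.

**Fast points.** We have $\|\nabla V\|\le\kappa\Lambda^5$. By (2), $\nabla V$ changes by at most $\alpha^{1/2}$ over a distance α, when α is small. Therefore
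$$V(X^N)-V(X^0)\ge\frac\alpha n\sum_{j<N}\frac{\Phi'(\varphi)\|g\|^2}{m}(X^j)+\mathcal M_N-N\alpha^{3/2},$$
where $\mathcal M$ is a martingale with $E\mathcal M_N^2\le N\alpha^2\kappa^2\Lambda^{10}=o(1)$. Also $N\alpha^{3/2}=o(1)$.

Every summand is nonnegative. At a fast point $m\le5\|g\|$, so the summand is at least $1/5$. Hence on $\{\tau>N\}$, apart from an event of probability $o(1)$, there are at most $5n(A+1)/\alpha$ fast visits before time $N$.

Since $r\Lambda\ge1$, the three counts add up to less than $N$ when $C_1$ is large. Thus $\Pr\{\tau>N\}=o(1)$. ∎

To obtain (6), take $r=\sqrt{\kappa/\Lambda}$, $\Phi(y)=y/r$, and $A=2\sqrt{\kappa\Lambda}$.

To obtain (7), fix $0<\eta<\eta'<1-k^2$. On each disc in (A.6), the oscillation of φ is at most $Crt$, and $rt\ge r^3$. The $r^3$-neighborhood of $\varphi(K_r)\subset R$ therefore has measure at most $Cr^{\eta'+1}/t=Cr^\eta$, for every $0<r\le1$. Put
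$$\chi_r(y)=\max\{0,\,1-r^{-3}\operatorname{dist}(y,\varphi(K_r))\},$$
with $\chi_r=0$ if $K_r$ is empty. Then $\int\chi_r\le Cr^\eta$.

Now choose $r=2^{-J}$ between $\Lambda^{-1/(2-\eta)}$ and twice that number, and define Φ by
$$\Phi'=1+\sum_{i=0}^J2^{i+1}\chi_{2^{-i}}.$$
The supremum and Lipschitz constant of Φ′ are at most $5r^{-4}\le\Lambda^5$. At a point of $B$ with $2^{-i-1}<\|g\|\le2^{-i}$, $0\le i\le J$, the $i$th term gives $\Phi'(\varphi)\|g\|\ge1$. Where $\|g\|>1$, the constant term does so.

The oscillation of $\Phi(\varphi)$ on $B$ is at most
$$2\kappa+C\sum_{i=0}^J2^{i(1-\eta)}\le Cr^{\eta-1},$$
which is less than Λ for small α. Lemma 4 gives
$$E\tau\le C\alpha^{-1}\Lambda^{(1-\eta)/(2-\eta)}.$$
The exponent tends to $k^2/(1+k^2)$ as $\eta\to1-k^2$. This proves (7). ∎

### Proof of the Corollary

If a trajectory covers a length greater than $t$ inside $B$ in time $T$, the Cauchy–Schwarz inequality gives
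$$t^2<T\int_0^T\|g\|^2\le2\kappa T.$$
It therefore stays in $B$ up to time $t^2/(2\kappa)$. By Liouville's formula, the flow over this time maps $\{L>t\}$ injectively into $B$ with Jacobian at least $e^{t^2/(2\kappa)}$. This gives the upper bound.

For the lower bound use the field (A.4), with $\nu=2$. Along its trajectories in $F_{2h}$, the quantity $\|z\|$ grows at the exponential rate $a\le3/2$, while $\dot s=v\|\nabla s\|^2\ge v/4$. For large $R$, a trajectory starting within $he^{-6\ell/v}$ of the origin therefore reaches $s=\ell/2$ before time $4\ell/v$, without leaving $F_h$. Since $\|\nabla s\|\le2$, it covers a length at least $\ell/5$.

Choose the least $R$ in the progression for which $\ell/(5R_1)>t$. Then $R_1\asymp t$ and $\ell\asymp t^2$. After rescaling, these starting points occupy a fraction
$$(he^{-6\ell/v}/R_1)^n\ge e^{-Ct^2/\kappa}$$
of $B$, provided $t\ge t_0(n,\kappa)$. ∎
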